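# STABLE REPRESENTATION OF FRÉCHET CURVES BY RANDOM FUNCTIONS AND ITS COST IN SPEED

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biscay and Mora (2001) showed that random Fréchet curves can be represented by random functions. We study how stable such a representation can be for curves of length at most 1 in $\mathbb R^p$. Each curve receives a random parametrization of speed at most $R\ge2$. The parametrizations of any two curves at Fréchet distance at most $\delta$ must admit a coupling that keeps them uniformly close, with a fixed probability in $(0,1)$. For small $\delta$, the least possible error has order
$$\delta+R^{-1}+\delta^{3/4}(\log^*R)^{-1/4},$$
where $\log^*$ is the iterated logarithm. The lower bound holds up to a constant, and the upper bound up to a factor of order $(\log 1/\delta)^{5/4}$. We also show that laws of such curves can be lifted to laws of functions with all Wasserstein distances preserved within $\varepsilon$. The least speed that allows this is a tower of exponentials whose height has exact order $1/\varepsilon$. The lower bounds come from explicit polygonal curves in a line.

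**Introduction.** Random curves are usually simulated and compared through parametrizations. Biscay and Mora (2001, Theorem 5.2.1) proved that a parametrization of every Fréchet curve can be selected in a universally measurable way, so every law on curves is induced by a law on functions. Measurability does not say whether a small error in the curve, or in its law, gives a small error in the function. Three lines of earlier work bear on this question.

1\) *Deterministic parametrizations.* Arc length parametrization is discontinuous in the Fréchet distance. Morse (1936) and Hoehn, Oversteegen and Tymchatyn (2013) constructed continuous substitutes. Aizenman and Burchard (1999) obtained regular parametrizations by counting subarcs of small diameter.

2\) *Averaging over a group.* For a compact group of isometries, averaging over orbits lifts laws from the quotient isometrically. Cúth and Doucha (2021) study such averages, also for amenable groups. The group of increasing homeomorphisms of $[0,1]$ is amenable (Pestov, 1998), so it carries approximately invariant measures in the sense of Schneider and Thom (2018). These results do not bound the regularity of the resulting time changes.

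3\) *Tower bounds for approximate invariance.* Moore (2013) proved a tower lower bound for Følner sets in Thompson's group $F$. Gravin, Sun and Tang (2022) constructed random increasing sequences whose subsequences of equal length have nearly the same law, and showed that a range of tower size is needed. Both lower bounds concern total variation errors that tend to zero. For curves we need a bound at a fixed error probability, with points matched only approximately.

To our knowledge, the optimal stability of a random parametrization has not been determined. We consider rules that assign a random function $X_c$ to each curve $c$ of length at most 1, subject to three conditions:

i) $X_c$ is a parametrization of $c$.

ii) If $c$ and $c'$ are at Fréchet distance at most $\delta$, then $X_c$ and $X_{c'}$ can be coupled within uniform distance $\eta$, except with probability $\beta$.

iii) $X_c$ has speed at most $R$.

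For fixed $\beta\in(0,1)$ and small $\delta$, we find the least possible $\eta$ up to a logarithmic factor. A deterministic rule needs $\eta\ge\sqrt\delta/26$ at any speed. A random rule of speed $1/\delta$ attains $\eta=\delta^{3/4+o(1)}$. Every fixed improvement of the exponent $3/4$ requires a tower of exponentials whose height is a power of $1/\delta$.

The lower bound rests on a monotonicity property of the colouring of Cole and Vishkin (1986). We amplify it over independent blocks, an idea suggested by the analysis of the odd cycle game in Raz (2011). The upper bounds use the sequences of Gravin, Sun and Tang, a counting clock in the manner of Aizenman and Burchard, and a coupling of Poisson processes.

Section 2 fixes the notation. Section 3 states the results for individual curves, and Section 4 those for laws. The proofs are collected in Section 5.

**2. Preliminary notations.** We take $E=\mathbb R^p$, $p\ge1$. No constant below depends on $p$. The letter $d$ denotes both the Euclidean metric and the supremum metric on $C(E)=C([0,1],E)$. The set of nondecreasing maps of $[0,1]$ onto itself is $U$.

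The space $\mathcal C_2(E)$ of Fréchet curves is the metric quotient of $C(E)$ for
$$d_2([x]_2,[y]_2)=\inf\{d(x\circ u,y\circ v):u,v\in U\}.$$
The elements of a curve $c=[x]_2$ are its *representations*. We use three facts from Biscay and Mora (2001, Lemmas 3.1.1 and 3.4.1 and Theorem 3.4.1):

- The infimum above is attained.
- A rectifiable curve $c$ has a unique representation $\tilde c$ of constant speed, and its representations are the functions $\tilde c\circ u$, $u\in U$.
- The map $c\mapsto\tilde c$ is Borel.

The set of curves of length at most 1 is $\mathcal K$. For $c\in\mathcal K$, the function $\tilde c$ is 1-Lipschitz.

We write $W$ for the Wasserstein distance of order 1, and
$$\operatorname{osc}(x;\tau)=\sup\{d(x(s),x(t)):|s-t|\le\tau\}.$$
Finally, $\operatorname{tw}(0)=1$, $\operatorname{tw}(j+1)=2^{\operatorname{tw}(j)}$ and $\log^*R=\min\{j:\operatorname{tw}(j)\ge R\}$.

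**3. Randomized representations of Fréchet curves.**

3.1. *Speed and error.*

DEFINITION 3.1.1. A *randomized representation* is a Markov kernel $c\mapsto\Lambda_c$ from $\mathcal K$ to $C(E)$ such that $\Lambda_c$ is carried by the representations of $c$. It has *speed at most* $R$ if every $\Lambda_c$ is carried by $R$-Lipschitz functions.

DEFINITION 3.1.2. We say that $\Lambda$ is $(\delta,\eta,\beta)$-*stable* if, whenever $d_2(c,c')\le\delta$, some coupling $(X,X')$ of $\Lambda_c$ and $\Lambda_{c'}$ satisfies $P(d(X,X')>\eta)\le\beta$. The *optimal error* $\Omega_\beta(\delta,R)$ is the infimum of those $\eta$ for which such a $\Lambda$ exists with speed at most $R$.

REMARK 3.1.1. The coupling may depend on the pair $(c,c')$. Our lower bounds therefore also cover deterministic selections, and selections driven by a common random seed. Their proofs do not use measurability in $c$.

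3.2. *An obstruction on polygonal curves.*

THEOREM 3.2.1. *There is an absolute constant $a_0>0$ with the following property. Let $0<\delta\le\eta$, let $h\ge1$ be an integer, and let $\Lambda$ be a randomized representation. Then there are polygonal curves $c,c'\in\mathcal K$, contained in a line, such that $d_2(c,c')\le\delta$ and every coupling of $\Lambda_c$ and $\Lambda_{c'}$ satisfies*
$$P\big(d(X,X')\le\eta,\ \operatorname{osc}(X;1/\operatorname{tw}(h))\le\eta\big)\le2\exp\Big(-\frac{a_0\delta^3}{h\eta^4}\Big).$$

If no exceptional event is allowed, a simpler obstruction holds at every speed.

THEOREM 3.2.2. *If a randomized representation is $(\delta,\eta,0)$-stable, then $\eta\ge\sqrt\delta/26$. In particular, this holds for every deterministic representation that is $(\delta,\eta,\beta)$-stable with $\beta<1$.*

3.3. *The optimal error at a given speed.* The next result shows that Theorem 3.2.1 is nearly sharp.

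THEOREM 3.3.1. *For $0<\beta<1$ there are constants $a,A,\delta_0>0$, depending only on $\beta$, such that for all $0<\delta\le\delta_0$ and $R\ge2$,*
$$a\,\omega\le\Omega_\beta(\delta,R)\le A(\log1/\delta)^{5/4}\,\omega,\qquad\omega=\delta+\frac1R+\frac{\delta^{3/4}}{(\log^*R)^{1/4}}.$$

EXAMPLE 3.3.1. The speeds $1/\delta$, $2^{1/\delta}$ and $2^{2^{1/\delta}}$ all give $\Omega_\beta=\delta^{3/4+o(1)}$. For $0<\gamma\le1$, the speed $\operatorname{tw}(\lceil\delta^{-\gamma}\rceil)$ gives $\Omega_\beta=\delta^{(3+\gamma)/4+o(1)}$.

REMARK 3.3.1. The representation that attains the upper bound depends on $\delta$, $R$ and $\beta$. We do not construct one that is optimal at all scales, and we do not know whether the logarithmic factor is needed.

**4. Representation of laws of random curves.**

DEFINITION 4.1. A *lifting* assigns to each law $P$ on $\mathcal K$ with finite first moment a law $\hat P$ on $C(E)$ whose image under $x\mapsto[x]_2$ is $P$. It has *speed at most* $R$ if every $\hat P$ is carried by $R$-Lipschitz functions.

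A lifting need not be linear. It always satisfies $W(\hat P,\hat Q)\ge W(P,Q)$. One random time change, the same for all curves, makes this inequality almost an equality.

THEOREM 4.1. *There are absolute constants $a,A,\varepsilon_0>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$.*

*a) There is a random $G\in U$, with Lipschitz constant at most $\operatorname{tw}(\lceil A/\varepsilon\rceil)$, that has this property. Let $\hat P$ be the law of $\tilde C\circ G$, where the curve $C$ has law $P$ and is independent of $G$. Then, for all $P,Q$,*
$$W(\hat P,\hat Q)\le W(P,Q)+\varepsilon .$$

*b) Let $D\ge1$ and $R\ge2$. If a lifting of speed at most $R$ satisfies $W(\hat P,\hat Q)\le D\,W(P,Q)+\varepsilon$ for all $P,Q$, then*
$$\log^*R\ge\frac{a}{D^3\varepsilon}.$$

REMARK 4.1. No lifting is an exact isometry, at any speed. Indeed, $d(X,X')\ge d_2(c,c')$ for all representations of $c$ and $c'$. The lifts of point masses would thus be $(\delta,\delta,0)$-stable for every $\delta$, contrary to Theorem 3.2.2.

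The obstruction persists without a speed limit, as a bound on the regularity of the sample functions.

COROLLARY 4.1. *Let $3/4<\alpha\le1$ and $D\ge1$. Suppose that a randomized representation satisfies $W(\Lambda_c,\Lambda_{c'})\le D\,d_2(c,c')^\alpha$ on $\mathcal K$. There is $a=a(\alpha,D)>0$ such that, for every sufficiently small $\eta$, some polygonal $c\in\mathcal K$ satisfies*
$$\Lambda_c\{x:\operatorname{osc}(x;1/\operatorname{tw}(h))>\eta\}\ge\tfrac12,\qquad h=\lfloor a\,\eta^{-(4-3/\alpha)}\rfloor .$$

**5. Proofs.**

LEMMA 5.1. *For each $h\ge1$ there is a Borel map $\chi:[0,1]^{h+1}\to\{0,\dots,8\}$ such that:*

*a) $\chi(t_0,\dots,t_h)$ is nondecreasing in $t_i$ for even $i$ and nonincreasing in $t_i$ for odd $i$.*

*b) $\chi(t_0,\dots,t_h)\ne\chi(t_1,\dots,t_{h+1})$ whenever $t_{i+1}-t_i\ge1/\operatorname{tw}(h)$ for $0\le i\le h$.*

PROOF. For integers $y,z\ge0$, put
$$\psi(y,z)=\operatorname{sgn}(z-y)\,\min\{j\ge0:\lfloor y/2^j\rfloor=\lfloor z/2^j\rfloor\}.$$
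This is nonincreasing in $y$ and nondecreasing in $z$. If $y\ne z\ne w$, then $\psi(y,z)\ne\psi(z,w)$. Indeed, a common value $\pm j$ would force the $j$-th binary digit of $z$, counted from the right, to be both 0 and 1.

Let $\chi_0(t)=\lfloor\operatorname{tw}(h)t\rfloor$ and $Q_0=\operatorname{tw}(h)+1$. Define
$$\chi_j(t_0,\dots,t_j)=\psi\big(\chi_{j-1}(t_0,\dots,t_{j-1}),\chi_{j-1}(t_1,\dots,t_j)\big)+\lceil\log_2Q_{j-1}\rceil$$
and $Q_j=2\lceil\log_2Q_{j-1}\rceil+1$. By induction, $\chi_j$ takes values in $\{0,\dots,Q_j-1\}$, and $(-1)^{j-i}\chi_j$ is nondecreasing in $t_i$. Also by induction, $\chi_j$ takes different values on consecutive windows of a sequence as in (b).

If $Q_{j-1}\le8\operatorname{tw}(i+1)$, then $Q_j\le2\operatorname{tw}(i)+7$, which is at most $8\operatorname{tw}(i)$ for $i\ge1$. Hence $Q_h\le9$. Take $\chi=\chi_h$ for even $h$ and $\chi=8-\chi_h$ for odd $h$. □

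We now construct the curves for the lower bounds. Fix $0<\delta\le\eta$ and an integer $h\ge0$, and set
$$m=\lfloor4\eta/\delta\rfloor+1,\qquad H=m\delta .$$
Then $5\le m\le5\eta/\delta$ and $H>4\eta$.

*Combs.* Identify a line in $E$ with $\mathbb R$. The *comb* with heights $w_1,w_2,\ldots\ge0$ (finitely many) is the polygonal curve through $0,w_1,0,w_2,\dots,0$. If $x$ represents a comb, the components of $\{x>0\}$ are its *teeth*. They correspond in order to the positive heights. On each tooth, $x$ is first nondecreasing and then nonincreasing. The *peak time* of a tooth is the first time at which $x$ is maximal on it. Peak times are Borel functions of $x$, since they are successive hitting times.

*Blocks.* A *block* is a list of $n=(2h+3)(4m+1)$ heights in $[0,H]$. Divide its positions into $2h+3$ consecutive groups of size $4m+1$. Call the central positions of the groups *sites*, numbered $0,\dots,2h+2$. The *full block* has all heights equal to $H$.

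*Loops.* Let $\pi,\pi':\{0,\dots,h\}\to\{0,\dots,2h+2\}$ be strictly increasing. Let $B_i$ consist of the $2m+1$ consecutive positions that start at site $\pi(i)$ and proceed in direction $(-1)^i$. Let $B_i'$ consist of the $2m+1$ consecutive positions that arrive at site $\pi'(i)$ in that direction. Each of these sets lies in the group of its site. The *loop* $(\pi,\pi')$ has stages $s=0,\dots,2m$:

- For $s\le m$, the positions in $\bigcup B_i$ are *kept* at height $H$, and the others have height $H-s\delta$.
- For $s\ge m$, the positions in $\bigcup B_i'$ are *kept* at height $H$, and the others have height $(s-m)\delta$.

The two descriptions of stage $m$ give the same comb with the same kept teeth. Stages $0$ and $2m$ are both the full block.

Number the kept teeth $1,2,\dots$ from the left. For $0\le i\le h$, *reader* $i$ at stage $s$ is the kept tooth with number
$$i(2m+1)+m+1+(-1)^i(s-m).$$
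It starts at site $\pi(i)$ and ends at site $\pi'(i)$, and its number changes by $(-1)^i$ at each step. Given a function $\chi$ with the monotonicity in Lemma 5.1(a), let $f_s(x)$ be its value at the peak times of readers $0,\dots,h$.

We use combs made of $k$ blocks, each followed by a *separator* of height $2H$.

LEMMA 5.2. *Let $x,x'$ represent two such combs, with $d(x,x')\le\eta$. Suppose that their $g$-th blocks are at stages $s$ and $s+1$ of one loop, respectively. Then, in that block, $f_s(x)\le f_{s+1}(x')$.*

PROOF. Take the peak times of two teeth of $x$ with heights above $2\eta$. At both times $x'>\eta$, while $x'\le\eta$ at a zero of $x$ between them. So they lie in different teeth of $x'$. Thus the teeth of $x$ higher than $2\eta$ map injectively, and in order, to teeth of $x'$.

Since $2H-\eta>H$, separators map to separators. Both combs have $k$ of them, so each maps to the one with the same number. Consequently the teeth of block $g$ higher than $2\eta$ map into block $g$.

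Let $w,w'$ be the heights at the positions of that block that are not kept, for $x$ and $x'$. If $w'<H-\eta$, then kept teeth must map to kept teeth. Otherwise $w\ge w'-\delta\ge H-2\eta>2\eta$. In that case all $n$ teeth map in order onto the $n$ teeth of $x'$, so each stays at its position.

In both cases, the peak time of kept tooth $j$ of $x$ lies in kept tooth $j$ of $x'$. It therefore comes after kept tooth $j-1$ of $x'$ and before kept tooth $j+1$, whenever these exist. Hence each even reader has a later peak time in $x'$ than in $x$, and each odd reader has an earlier one. The monotonicity of $\chi$ gives the result. □

PROOF OF THEOREM 3.2.1. Take $\chi$ from Lemma 5.1. Call $x$ *regular* if $\operatorname{osc}(x;1/\operatorname{tw}(h))\le3\eta$.

i) *Four loops.* Let $\epsilon_i=1$ for even $i$ and $\epsilon_i=0$ for odd $i$. Define the strictly increasing maps
$$\pi_0(i)=2i,\quad\pi_1(i)=2i+\epsilon_i,\quad\pi_2(i)=2i+1,\quad\pi_3(i)=2i+1+\epsilon_i,\quad\pi_4(i)=2i+2 .$$
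We use the loops $(\pi_1,\pi_0)$, $(\pi_1,\pi_2)$, $(\pi_3,\pi_2)$ and $(\pi_3,\pi_4)$.

Let $x$ be regular, and consider a full block of $x$. Let $\chi^j$ be the value of $\chi$ at the peak times of the sites $\pi_j(0),\dots,\pi_j(h)$. Lemma 5.1(a) gives
$$\chi^0\le\chi^1\ge\chi^2\le\chi^3\ge\chi^4 .$$
Since $H>3\eta$, distinct peak times in the block differ by more than $1/\operatorname{tw}(h)$. So Lemma 5.1(b) gives $\chi^0\ne\chi^4$. Therefore
$$\sum_{\text{four loops}}\big(f_0(x)-f_{2m}(x)\big)\ge1.\tag{5.1}$$

ii) *Scores.* Form a graph from four cycles of length $2m$ with one common vertex. The cycles are the four loops, and the common vertex is the full block. For the directed edge $e$ from stage $s$ to stage $s+1$ and its reversal $\bar e$, set
$$F(e,x)=f_s(x)+\frac{s}{16m},\qquad F(\bar e,x)=-f_{s+1}(x)-\frac{s}{16m}.$$
In each case $x$ has, in the block concerned, the heights of the initial vertex of the edge. Note that $|F|\le9$.

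Fix a regular $x$, and average $F(\cdot,x)$ over the edges leaving the vertex. At a vertex of degree 2 the average is $1/(32m)$. At the common vertex, (5.1) shows that it is at least $(1-\frac12)/8$. Thus it is always at least $1/(32m)$.

iii) *Independent blocks.* Put $k=\lfloor1/(54hm^2\delta)\rfloor$. If $k=0$, then $\delta^3/(h\eta^4)\le1350$, and the theorem is trivial for small $a_0$. Assume $k\ge1$. A comb with $k$ blocks has length at most
$$2kH(n+2)\le54khm^2\delta\le1 .$$

Choose directed edges $e_1,\dots,e_k$ independently and uniformly. Let $v$ and $v'$ be the vectors of their initial and final vertices, and $c(v)$ and $c(v')$ the corresponding combs. Corresponding heights differ by at most $\delta$, so $d_2(c(v),c(v'))\le\delta$. Given the edges, draw $(X,X')$ from an arbitrary coupling of $\Lambda_{c(v)}$ and $\Lambda_{c(v')}$. Let
$$S=\sum_gF(e_g,X),\qquad S'=\sum_gF(\bar e_g,X'),$$
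where the $g$-th terms refer to block $g$.

The conditional law of $X$ given the edges depends only on $v$. Hence, given $(v,X)$, the edges are independent, and $e_g$ is uniform among the edges leaving $v_g$. By step (ii) and the inequality of Hoeffding (1963),
$$P(S\le0,\ X\text{ regular})\le\exp\Big(-\frac{2k}{18^2(32m)^2}\Big).$$
Reversal preserves the law of the edges, so the same bound holds for $(S',X')$.

Suppose that $d(X,X')\le\eta$ and $\operatorname{osc}(X;1/\operatorname{tw}(h))\le\eta$. Then both functions are regular. Lemma 5.2, applied in each block with the appropriate order of $X$ and $X'$, gives $S+S'\le0$. So one of the two events just bounded occurs. Finally,
$$\frac{k}{m^2}\ge\frac1{108hm^4\delta}\ge\frac{\delta^3}{67500\,h\eta^4}.$$
Thus the asserted bound holds on average over the edges, for every choice of couplings. If each of the finitely many pairs had a coupling that violated it, we would have a contradiction. □

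PROOF OF THEOREM 3.2.2. Two constant curves at distance $\delta$ show that $\eta\ge\delta$. Take $h=0$, $k=1$, $\chi(t)=t$, and the loop with $\pi(0)=1$ and $\pi'(0)=0$. Its combs have length at most
$$2m\delta(12m+5)\le650\,\eta^2/\delta .$$
If $\eta<\sqrt\delta/26$, they all belong to $\mathcal K$. Lemma 5.2 then shows that the expectation of $f_s$ is nondecreasing in $s$. For the full comb, the expected peak time of site 1 would be at most that of site 0. This is false, since site 0 always comes first. □

We turn to the upper bounds. A *monotone path* is a polygonal line in the plane with steps $(1,0)$, $(0,1)$ or $(1,1)$. The random sequence in the next proof is that of Gravin, Sun and Tang (2022, Section 2.2). We include its construction in order to track its range.

LEMMA 5.3. *Let $n\ge1$, $0<\varepsilon<1$ and $Q=\lceil32n^2/\varepsilon\rceil$. There are a number $M$ with $\log^*M\le4n+\log^*Q$, and random nondecreasing $M$-Lipschitz maps $S_q$ of $[0,1]$ onto $[0,q]$, for $1\le q\le n$, with the following property. For every monotone path from $(0,0)$ to $(q,q')$, with $1\le q,q'\le n$, the maps $S_q$ and $S_{q'}$ can be coupled so that, with probability at least $1-\varepsilon$, the point $(S_q(t),S_{q'}(t))$ lies on the path for all $t$.*

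PROOF. We construct random strictly increasing sequences $T^j$ of length $j$ in $\{1,\dots,M_j\}$. Any two subsequences of $T^j$ of equal length, with fixed indices, will have laws within $4j^2/Q$ in total variation.

Start with $T^1=(1)$ and $M_1=Q$. Given $V=T^{j-1}$, define $T=T^j$ by the following independent choices:

- $T_1$ is uniform on $\{1,\dots,Q^{M_{j-1}+1}\}$.
- $T_{i+1}-T_i$ is uniform on $\{1,\dots,Q^{V_i}\}$.

We may take $M_j=2Q^{M_{j-1}+1}\le2^{2^{M_{j-1}}}$.

Fix $i_1<\dots<i_q$. Given $V$, the variable $T_{i_1}$ and the differences $T_{i_r}-T_{i_{r-1}}$ are independent. Each is its dominant uniform summand plus an independent term that is at most $2/Q$ times the range of that summand. So each is within $2/Q$, in total variation, of that summand.

The law of $(T_{i_1},\dots,T_{i_q})$ is therefore within $2j/Q$ of the image of the law of $(V_{i_2-1},\dots,V_{i_q-1})$ under a kernel that does not depend on the indices. The error between subsequences grows by at most $4j/Q$, which proves the claim.

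Now take $T=T^{2n}$ and $M=M_{2n}$. Define the ramps
$$r_i(t)=\min\{1,\max\{0,Mt-T_i+1\}\}.$$
They rise from 0 to 1 one after another. Put $S_q=r_1+\dots+r_q$.

The given path has at most $2n$ steps. Let $I$ and $I'$ be the sets of steps at which its first and second coordinates advance. Then $(\sum_{i\in I}r_i,\sum_{i\in I'}r_i)$ runs along the path. Its components have laws within $\varepsilon/2$ of those of $S_q$ and $S_{q'}$. Gluing two maximal couplings to this pair finishes the proof. □

In the next two lemmas,
$$\ell=\log(1/\delta)\ge1,\qquad0<\eta\le1,\qquad\kappa=16\ell\delta/\eta\le1/2 .$$
A *$\kappa$-warp* is an increasing homeomorphism $\varphi$ of $[0,1]$ such that $\varphi-\mathrm{id}$ is $\kappa$-Lipschitz.

LEMMA 5.4. *There is a Borel map $c\mapsto\gamma_c\in c$ on $\mathcal K$ such that:*

*a) $\gamma_c$ is $(6/\eta)$-Lipschitz, and $d(\gamma_c(z),\gamma_c(z'))\le\eta+6|z-z'|$.*

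*b) If $d_2(c,c')\le\delta$, then $d(\gamma_c,\gamma_{c'}\circ\varphi)\le7\eta$ for some $\kappa$-warp $\varphi$.*

PROOF. i) *A stable count.* Let $x$ have length at most 1, and let $I$ be a closed interval. Let $n_r(x;I)$ be the least number of cuts that divide $I$ into closed intervals whose images have diameter at most $r$. Then
$$n_r(x;I)\le1/r,\qquad\operatorname{diam}x(I)\le r\big(1+n_r(x;I)\big).$$
The count for the union of two adjacent intervals exceeds the sum of their counts by 0 or 1. Moreover, $n_r(x\circ u;I)=n_r(x;u(I))$ for $u\in U$.

Put $J=\lfloor\eta/(4\delta)\rfloor$ and $r_j=\eta-2j\delta\ge\eta/2$ for $0\le j\le J$. Let $w_j$ be probability weights proportional to $(1+\kappa)^{-j}$, and define
$$\mu_x(I)=\sum_jw_j\,n_{r_j}(x;I)\le2/\eta .$$
If $d(x,x')\le\delta$, then $n_{r_j}(x';I)\le n_{r_{j+1}}(x;I)$ for $j<J$. Also $w_J\le e^{-\kappa J/2}\le\delta$, because $J\ge\eta/(8\delta)$. Hence $\mu_{x'}(I)\le(1+\kappa)\mu_x(I)+1$. By symmetry,
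$$|\mu_{x'}(I)-\mu_x(I)|\le\kappa\mu_x(I)+1.\tag{5.2}$$

ii) *The clock.* Set $\theta_c(s)=s+\mu_{\tilde c}([0,s])$ and $N=6/\eta$, so that $\theta_c(1)\le N/2$. For $s\le t$,
$$t-s\le\theta_c(t)-\theta_c(s)-\mu_{\tilde c}([s,t])\le t-s+1.\tag{5.3}$$
Since $\mu_{\tilde c}$ vanishes on short intervals, the jumps of $\theta_c$ are at most 1.

Let $\sigma_c(y)=\inf\{s:\theta_c(s)\ge y\}$ for $0\le y\le\theta_c(1)$, and $\sigma_c(y)=1$ for larger $y$. This map is nondecreasing and 1-Lipschitz, and $\sigma_c\circ\theta_c=\mathrm{id}$. Define
$$\gamma_c(z)=\tilde c(\sigma_c(Nz)).$$
This is an $N$-Lipschitz representation of $c$. It is Borel in $c$, because the sets $\{(x,s):n_r(x;[0,s])\le j\}$ are closed.

By (5.3), every closed interval $I$ inside $(\sigma_c(y),\sigma_c(y'))$ satisfies $n_\eta(\tilde c;I)\le\mu_{\tilde c}(I)\le y'-y$. Continuity then gives
$$d\big(\tilde c(\sigma_c(y)),\tilde c(\sigma_c(y'))\big)\le\eta(1+|y-y'|).\tag{5.4}$$
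This proves (a).

iii) *The warp.* Choose $u,v\in U$ with $d(\tilde c\circ u,\tilde c'\circ v)\le\delta$. Put $\zeta=\theta_c\circ u$, $\zeta'=\theta_{c'}\circ v$ and $\Delta=\zeta'-\zeta$. By (5.2) and (5.3),
$$|\Delta(t)-\Delta(s)|\le\kappa|\zeta(t)-\zeta(s)|+3 .$$
Hence $f(y)=\inf_t\{\Delta(t)+\kappa|y-\zeta(t)|\}$ is $\kappa$-Lipschitz, and $\Delta(t)-3\le f(\zeta(t))\le\Delta(t)$. On $[0,N]$ define
$$\Phi(y)=y+f(\min\{y,N-y\})-f(0).$$
Then $\varphi(z)=\Phi(Nz)/N$ is a $\kappa$-warp. Since $\zeta\le N/2$ and $-3\le f(0)\le0$, we have $|\Phi(\zeta(t))-\zeta'(t)|\le3$.

If $y\le\theta_c(1)$, choose $t$ with $u(t)=\sigma_c(y)$. Then $|y-\zeta(t)|\le1$, so $|\Phi(y)-\zeta'(t)|\le5$. If $y>\theta_c(1)$, take $t=1$. Then $\Phi(y)\ge\zeta'(1)-3$, and $\sigma_{c'}$ is constant beyond $\zeta'(1)$.

In both cases $\gamma_c(y/N)=\tilde c(u(t))$, and (5.4) places $\gamma_{c'}(\varphi(y/N))$ within $6\eta$ of $\tilde c'(v(t))$. This proves (b). □

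LEMMA 5.5. *Let $0<\beta<1$, and let $\delta$ be small in terms of $\beta$. There is a random $G\in U$ such that, for every $\kappa$-warp $\varphi$, two copies $G,G'$ can be coupled with*
$$P\big(d(\varphi\circ G,G')>4\eta\big)\le\beta .$$
*It can be chosen $L$-Lipschitz, where:*

*a) $L=6\ell$, provided that $3\ell\kappa^3\le\beta^2\eta$.*

*b) $\log^*L\le C_\beta(\ell+\ell^2\kappa^3/\eta)$ in all cases.*

PROOF. Let $b=\lceil\beta^2/(4\kappa^2)\rceil\le\delta^{-2}$. Let $0=Y_0<Y_1<\dots<Y_b=1$ be obtained from $b-1$ independent uniform points. Call the intervals $[Y_{j-1},Y_j]$ *cells*. Except with probability $b\,e^{1-3\ell}\le e\delta$, all cells have length at most $3\ell/b$.

The image of the uniform law under $\varphi^{-1}$ has density in $[1-\kappa,1+\kappa]$. Its relative entropy with respect to the uniform law is therefore at most $\kappa^2$. By Pinsker's inequality, two copies $Y,Y'$ can be coupled so that $Y'=\varphi(Y)$, except with probability $\sqrt{(b-1)\kappa^2/2}\le\beta/2$.

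We shall also use that, on an interval of length $\rho$, the warp $\varphi$ differs from its linear interpolant by at most $\kappa\rho$.

a) If all cells have length at most $6\ell/b$, let $G$ be piecewise linear with $G(j/b)=Y_j$. Otherwise let $G=\mathrm{id}$. Outside the two exceptional events, both $G$ and $G'$ are of the first kind, and
$$d(\varphi\circ G,G')\le3\kappa\ell/b\le12\ell\kappa^3/\beta^2\le4\eta .$$

b) Put
$$\rho=\eta/\kappa,\qquad\lambda=6\ell/\rho,\qquad n=\lceil12\lambda\ell/b+3\ell\rceil .$$
Apply Lemma 5.3 with this $n$ and with $\varepsilon=\delta^3$. Let $Z$ be a Poisson process of rate $\lambda$ on $[0,\infty)$, independent of $Y$.

The *knots* $z_0<\dots<z_q$ of cell $j$ are its two endpoints and the points of $Z$ inside it. Let $z(\cdot)$ be their piecewise linear interpolation on $[0,q]$. If $q\le n$, define
$$G\big((j-1+t)/b\big)=z(S_q(t)),\qquad0\le t\le1,$$
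with an independent copy of $S_q$ for each cell. If $q>n$, traverse the cell linearly. Then $G$ is $bM$-Lipschitz. Since $n\le C_\beta(\ell+\ell^2\kappa^3/\eta)$, the stated bound on $L=bM$ follows. It remains to construct the coupling.

*Coupling the Poisson processes.* Extend $\varphi$ by the identity on $[1,\infty)$. Independently of $(Y,Y')$, we couple $Z$ with a process $Z''$ such that $Z'=\varphi(Z'')$ is Poisson of rate $\lambda$.

Suppose that both have been constructed on $[0,s]$. Draw an exponential variable $\xi$ of rate $\lambda$. Let the next point of $Z$ be $s+\xi$, and the next point of $Z''$ be $\varphi^{-1}(\varphi(s)+\xi)$. These differ by at most $2\kappa\xi$. Continue the process whose point came first, independently and with its own intensity, up to the later point. That point is the new $s$.

By lack of memory, both processes have the required laws. Every point created at this step is within $2\kappa\xi$ of a point of the other process.

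Each interval of length $\rho/2$ misses $Z$ with probability $\delta^3$, and $1/\rho\le1/\delta$. So, except with probability $O(\delta)$, the process $Z$ meets $(s,s+\rho]$ for every $s\in[0,1]$. On this event, consecutive knots of $Z$ are at most $\rho$ apart, and $\xi\le\rho$ at every step that starts in $[0,1]$. Consequently, in each cell, the knots $(z_i)_{i\le q}$ from $Z$ and the knots $(z''_j)_{j\le q'}$ from $Z''$ are at Hausdorff distance at most $2\kappa\rho=2\eta$.

Given $Y$, the number of points of either process in a cell of length at most $3\ell/b$ is Poisson with mean at most $\nu=6\lambda\ell/b$. It reaches $n$ with probability at most $e^{2\nu-n}\le\delta^3$. Thus $q,q'\le n$ in all cells, except with probability $O(\delta)$.

*Coupling the time changes.* In each cell there is a monotone path from $(0,0)$ to $(q,q')$ whose vertices $(i,j)$ satisfy $|z_i-z_j''|\le2\eta$. It is built step by step:

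- If one index has reached its end, advance the other. The two lists have the same last knot, so the inequality is preserved.
- Otherwise, advance both if $|z_{i+1}-z''_{j+1}|\le2\eta$.
- If $z_{i+1}<z''_{j+1}-2\eta$, any knot of $Z''$ within $2\eta$ of $z_{i+1}$ has index at most $j$. Hence $z_j''-2\eta\le z_{i+1}\le z_j''+2\eta$, and we advance $i$. The remaining case is symmetric.

Build $G'$ from $Y'$ and $Z'$. Outside the exceptional events, its knots are the points $\varphi(z''_j)$, and we couple $S_q$ and $S_{q'}$ along these paths by Lemma 5.3, independently in different cells. On the exceptional events we draw them independently. Then $G'$ has the law of $G$.

The couplings of Lemma 5.3 all succeed except with probability $b\delta^3\le\delta$. When they do, interpolation along each step of each path gives
$$d(\varphi\circ G,G')\le\kappa\rho+(1+\kappa)2\eta\le4\eta .$$
The total exceptional probability is $\beta/2+O(\delta)\le\beta$. □

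PROOF OF THEOREM 3.3.1. *Lower bound.* Let $\Lambda$ be $(\delta,\eta,\beta)$-stable with speed at most $R$. Constant curves give $\eta\ge\delta$.

Let $c$ be the segment from $0$ to $1/2$. For $z\in[0,1/2]$, obtain $c_z$ by inserting at $z$ excursions of height at most $\delta$ and total length $1/2$. Then $c_z\in\mathcal K$ and $d_2(c,c_z)\le\delta$. Every $R$-Lipschitz representation of $c_z$ spends time at least $1/(2R)$ within $\delta$ of $z$. So, with probability at least $1-\beta$, a function with law $\Lambda_c$ spends that much time within $2\eta$ of $z$.

Sum the expected times over the multiples $z$ of $5\eta$ in $[0,1/2]$. There are at least $1/(10\eta)$ of them, and the corresponding time sets are disjoint. This gives $\eta\ge(1-\beta)/(20R)$.

It follows that $R/\eta\le20R^2/(1-\beta)\le\operatorname{tw}(h)$ for some integer $1\le h\le C_\beta\log^*R$. For this $h$, the oscillation condition in Theorem 3.2.1 holds almost surely. Hence
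$$1-\beta\le2\exp\big(-a_0\delta^3/(h\eta^4)\big),$$
so $\eta$ is at least a constant multiple of $\delta^{3/4}(\log^*R)^{-1/4}$. The three bounds together give $\eta\ge a\omega$.

*Upper bound.* Put $h=\log^*R$ and $\eta=A_1\ell^{5/4}\omega$, where $A_1$ is large in terms of $\beta$. If $\eta>1$, use $c\mapsto\tilde c$, whose error is at most $\delta+2\le3\eta$. Otherwise $\kappa\le16/A_1\le1/2$, and we let $\Lambda_c$ be the law of $\gamma_c\circ G$.

If $d_2(c,c')\le\delta$, Lemmas 5.4 and 5.5 give a coupling for which, with probability at least $1-\beta$,
$$d(\gamma_c\circ G,\gamma_{c'}\circ G')\le7\eta+\eta+6\cdot4\eta=32\eta .$$
The speed is at most $6L/\eta$. To bound it, note that
$$\ell^2\kappa^3/\eta=16^3\ell^5\delta^3/\eta^4\le16^3h/A_1^4.\tag{5.5}$$
With Lemma 5.5(b) we therefore have $\log^*(6L/\eta)\le C(\ell+h/A_1^4)$, where $C$ depends only on $\beta$.

If $h\ge4C\ell$ and $A_1^4\ge4C$, this is less than $h$. The speed is then at most $\operatorname{tw}(h-1)<R$.

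If $h<4C\ell$, then (5.5) gives $3\ell\kappa^3\le\beta^2\eta$ for large $A_1$. We use Lemma 5.5(a) instead, and the speed is at most $36\ell/\eta\le36R/A_1\le R$. □

PROOF OF THEOREM 4.1. a) Apply Lemma 5.3 with $n=\lceil4/\varepsilon\rceil$ and error $\varepsilon/4$, and let $G=S_n/n$. Its Lipschitz constant is at most $M$, and $\log^*M\le A/\varepsilon$.

Given $c,c'\in\mathcal K$, choose $u,v\in U$ with $d(\tilde c\circ u,\tilde c'\circ v)=d_2(c,c')$. The successive values of $(\lfloor nu(t)\rfloor,\lfloor nv(t)\rfloor)$ are the vertices of a monotone path from $(0,0)$ to $(n,n)$. Every point of this path is within 1, in each coordinate, of some $(nu(t),nv(t))$.

Couple two copies $G,G'$ along this path. With probability at least $1-\varepsilon/4$,
$$d(\tilde c\circ G,\tilde c'\circ G')\le d_2(c,c')+2/n .$$
This distance never exceeds $d_2(c,c')+2$. Its expectation is thus at most $d_2(c,c')+\varepsilon$.

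For a 1-Lipschitz function $F$ on $C(E)$, it follows that
$$\mathbb EF(\tilde c\circ G)-\mathbb EF(\tilde c'\circ G)\le d_2(c,c')+\varepsilon .$$
Integrate over a coupling of $P$ and $Q$, and apply Kantorovich–Rubinstein duality.

b) Let $\Lambda_c$ be the lift of the point mass at $c$. If $d_2(c,c')\le\varepsilon/D$, then $W(\Lambda_c,\Lambda_{c'})\le2\varepsilon$. By Markov's inequality, $\Lambda$ is $(\varepsilon/D,4\varepsilon,1/2)$-stable. The lower bound of Theorem 3.3.1, together with Remark 3.1.1, gives
$$4\varepsilon\ge a'(\varepsilon/D)^{3/4}(\log^*R)^{-1/4}$$
for an absolute constant $a'>0$. This is the assertion. □

PROOF OF COROLLARY 4.1. Put $\delta=(\eta/4D)^{1/\alpha}$ and $a=a_0(4D)^{-3/\alpha}/\log8$. For small $\eta$ we have $\delta\le\eta$ and $h\ge1$, and the bound in Theorem 3.2.1 is at most $1/4$. The pair $c,c'$ given by that theorem satisfies $W(\Lambda_c,\Lambda_{c'})\le\eta/4$. An optimal coupling therefore has $P(d(X,X')>\eta)\le1/4$. Hence $P(\operatorname{osc}(X;1/\operatorname{tw}(h))\le\eta)\le1/2$. □
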